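# The Sample Complexity of Stochastic Composite Optimization under Quadratic Growth: An Iterated Logarithm Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Quadratic growth is the usual substitute for strong convexity in the analysis of stochastic proximal point methods. We determine its statistical price. Suppose that the components are convex, their subgradients have variance at most $\sigma^2$, the objective has quadratic growth constant $c$, and the initial point is within distance $R$ of the solution set. For $\varepsilon\le\min\{R/2,\sigma/c\}$, the dimension-free number of samples needed to come within distance $\varepsilon$ of the solution set is

$$\Theta\!\left(\frac{\sigma^2}{c^2\varepsilon^2}+\log^*\frac{cR}{\sigma}\right),$$

where $\log^*$ is the iterated logarithm. This bound is attained by the last iterate of an inexact stochastic proximal point algorithm that reuses its minibatches. Our main result is the lower bound, which holds for every estimator, even with smooth components that share a minimizer. Thus, under quadratic growth, no fixed number of samples removes the dependence on the initial point, whereas one sample does so when the components are strongly convex.

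## 1 Introduction

This paper concerns the stochastic composite problem

$$\min_{x\in\mathbb R^d}\ \phi(x)\triangleq\mathbb E_{s\sim P}[\varphi(x;s)],\qquad \varphi(x;s)\triangleq f(x;s)+r(x). \tag{ComOpt}$$

Each $\varphi(\cdot;s)$ is convex, and $P$ is accessible only through independent samples. We ask how many samples are needed to approach the solution set $\mathcal X^*$ when $\phi$ grows quadratically away from it.

### 1.1 Motivation and Related Works

The stochastic proximal point algorithm (Bertsekas, 2011; Asi & Duchi, 2019) is the sampled counterpart of the method of Rockafellar (1976). Its rates have been studied under strong convexity (Richtárik et al., 2024), under growth conditions (Patrascu, 2021; Yuan & Li, 2023), and under convexity alone (Vaidyan et al., 2026; Cesari & Colomboni, 2026).

Our starting point is the work of Zhu, Bao, Sun & Yuan (2025) on the inexact version, isPPA. Under quadratic growth and a local Lipschitz condition, and on the event that the iterates stay bounded, they obtain the last-iterate rate $\mathcal O(k^{-\beta})$ in squared distance for suitable stepsizes $\alpha_0k^{-\beta}$. Their lower bound shows that this exponent is correct for isPPA with those stepsizes. It leaves open what the best method can achieve.

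There is a visible gap between quadratic growth and strong convexity here. If the components are $2c$-strongly convex, the minimizer of the average of $n$ sampled components has root mean square error at most $\sigma/(2c\sqrt n)$ for every $n\ge1$. No initial point enters this bound; see Foster et al. (2019) and Liu & Tong (2024) for estimates of this kind. The guarantees under quadratic growth contain a transient term. In Zhu et al. (2025), removing it takes a number of samples that is logarithmic or polynomial in the initial distance, depending on the stepsizes.

Empirical minimization can fail in high dimension (Shalev-Shwartz et al., 2009; Feldman, 2016), but this does not exclude other estimators. Two questions therefore remain:

- Can some estimator match the strongly convex guarantee under quadratic growth alone?
- If not, what is the optimal dependence on the initial distance, and does a proximal point method attain it?

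### 1.2 Contributions

We answer both questions under a bound on the subgradient variance.

- **Upper bound.** With several steps per minibatch, isPPA needs at most $\log^*(cR/\sigma)+768\,\sigma^2/(c\varepsilon)^2$ samples. The guarantee is for the last iterate and requires no Lipschitz continuity, smoothness or boundedness of the iterates.
- **Lower bound.** For each fixed $n$, the worst-case error of every $n$-sample estimator grows at least like the square root of the $n$-fold logarithm of $cR/\sigma$. The estimator may inspect the sampled functions in full and use unlimited computation.
- **Tightness.** Together, these results determine the sample complexity up to absolute constants. The coefficient $1$ in front of $\log^*(cR/\sigma)$ is sharp.

Lower bounds of order $\log^*$ are known in differentially private learning (Alon et al., 2019). We know of no earlier one for unrestricted estimators in stochastic convex optimization.

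### 1.3 Notations and Basic Assumptions

Norms are Euclidean, $[N]\triangleq\{1,\dots,N\}$, $\phi^*\triangleq\min\phi$, and the initial point is $x_1=0$. Define

$$\exp_0u=\lg_0u=u,\qquad \exp_nu=2^{\exp_{n-1}u},\qquad \lg_nu=\log_2\max\{\lg_{n-1}u,2\},$$

and $\log^*u\triangleq\min\{n\ge0:\lg_nu\le1\}$. We fix $\sigma,c,R>0$ and write $\theta\triangleq cR/\sigma$.

**Assumption 1.** *The integrand $\varphi$ is normal, each $\varphi(\cdot;s)$ is proper, closed and convex with domain $\operatorname{dom}r$, and $\phi$ is proper and closed with $\mathcal X^*\neq\emptyset$.*

**Assumption 2.** *For every $x$ and every $v\in\partial\phi(x)$, there is a measurable selection $v(s)\in\partial\varphi(x;s)$ with $\mathbb E\,v(s)=v$ and $\mathbb E\|v(s)-v\|^2\le\sigma^2$.*

**Assumption 3.** *For all $x$, $\phi(x)\ge\phi^*+c\operatorname{dist}(x,\mathcal X^*)^2$.*

**Assumption 4.** $\operatorname{dist}(x_1,\mathcal X^*)\le R$.

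**Remark 1.1.** For convex $r$ and differentiable convex $f(\cdot;s)$, Assumption 2 holds if the variance of $\nabla f(x;s)$ is at most $\sigma^2$ on $\operatorname{dom}r$. It is a centered form of the moment condition of Zhu et al. (2025), imposed everywhere instead of only on $\mathcal X^*$. It takes the place of their Lipschitz condition.

An *estimator* is a measurable, possibly randomized, function $\hat x$ of $n$ independent samples. It may depend on everything except $P$. The minimax error and the sample complexity are

$$\mathfrak R_n\triangleq\sup_{d,\mathcal S,\varphi}\ \inf_{\hat x}\ \sup_P\ \big(\mathbb E\operatorname{dist}(\hat x,\mathcal X^*)^2\big)^{1/2},\qquad \mathfrak n(\varepsilon)\triangleq\min\{n\ge0:\mathfrak R_n\le\varepsilon\}.$$

Here $\mathcal S$ is the sample space, and $P$ ranges over the distributions for which Assumptions 1–4 hold.

---

**Algorithm 1** isPPA with minibatch reuse

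**Parameters:** minibatch sizes $m_k$ and numbers of steps $\ell_k$.

For $k=1,\dots,K$:

1. Draw $m_k$ fresh samples, and let $\overline\varphi_k$ be the average of their components.
2. Set $x_{k,0}=x_k$. For $j=1,\dots,\ell_k$, find $x_{k,j}$ with
$$\big\|x_{k,j}-\operatorname{prox}_{\overline\varphi_k/c}(x_{k,j-1})\big\|\le\frac{\sigma}{c\sqrt{m_k}}.$$
3. Set $x_{k+1}=x_{k,\ell_k}$.

**Output:** $x_{K+1}$.

---

The inner stopping rule is criterion (SCA) of Zhu et al. (2025). Reusing a minibatch is a familiar device for gradient methods; see, for example, Agarwal et al. (2020).

## 2 Analysis of isPPA with Minibatch Reuse

The proofs for this section are in Appendix A.

### 2.1 Convergence Rate in the Distance to the Optimal Solution Set

During one stage, the initial error decays geometrically while the sampling error accumulates only linearly.

**Lemma 2.1.** *Let Assumptions 1–3 hold, and put $d_k\triangleq\frac c\sigma\big(\mathbb E\operatorname{dist}(x_k,\mathcal X^*)^2\big)^{1/2}$. Then*

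$$d_{k+1}\le2^{-\ell_k}d_k+\frac{2\ell_k}{\sqrt{m_k}}.$$

A single sample can therefore replace $d_k$ by roughly its logarithm.

**Theorem 2.2.** *Let Assumptions 1–4 hold.*

*(i) If $m_k=1$ and $\ell_k=\lceil\lg_k\theta\rceil+1$ for $k\le n$, then $d_{n+1}\le12\lg_n\theta$.*

*(ii) Let $0<\varepsilon\le\sigma/c$. Run $\log^*\theta$ stages as in (i), followed by stages with two steps each and minibatch sizes $4,4^2,\dots$. The root mean square distance to $\mathcal X^*$ is at most $\varepsilon$ after at most*

$$\log^*\theta+768\,\frac{\sigma^2}{c^2\varepsilon^2}$$

*samples.*

### 2.2 Convergence Rate in the KKT Residual

The following standard estimate transfers our upper and lower bounds to the KKT residual.

**Lemma 2.3.** *Let Assumptions 1 and 3 hold, and let $p=\operatorname{prox}_{\phi/c}(x)$. Then*

$$\operatorname{dist}(p,\mathcal X^*)\le\tfrac12\operatorname{dist}(x,\mathcal X^*)\le\|x-p\|\le\operatorname{dist}(x,\mathcal X^*).$$

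## 3 Lower Bounds of Sample Complexity

The next theorem is our main result.

**Theorem 3.1.** *Let $n\ge1$, $B\ge1$ and $C_n\triangleq2^{4^{n+2}}$. Suppose that $\theta\ge\exp_n(C_nB^2)$. There are a dimension $d$, a finite sample space, components $f(\cdot;s)$ with $r=0$, and finitely many distributions satisfying Assumptions 1–4, such that every $n$-sample estimator obeys*

$$\mathbb P\Big(\operatorname{dist}(\hat x,\mathcal X^*)\ge2B\,\frac\sigma c\Big)\ge\frac14$$

*for at least one of these distributions. In particular, $\mathfrak R_n\ge B\sigma/c$.*

*The components have $6nc$-Lipschitz gradients. For each distribution, the solution is unique and minimizes every component in the support.*

Together with Theorem 2.2(i), this gives

$$\frac\sigma c\sqrt{\frac{\lg_n\theta}{C_n}}\ \le\ \mathfrak R_n\ \le\ 12\,\frac\sigma c\,\lg_n\theta\qquad\text{whenever }\lg_n\theta\ge C_n. \tag{3.1}$$

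**Theorem 3.2.** *For $0<\varepsilon\le\min\{R/2,\sigma/c\}$,*

$$\max\Big\{\frac{\sigma^2}{64c^2\varepsilon^2},\ \frac{\log^*\theta}{10}\Big\}\le\mathfrak n(\varepsilon)\le768\,\frac{\sigma^2}{c^2\varepsilon^2}+\log^*\theta.$$

*If $c\varepsilon/\sigma$ is fixed and $\theta\to\infty$, then $\mathfrak n(\varepsilon)=(1+o(1))\log^*\theta$.*

Both theorems are proved in Appendix B.

**Reduction to a controlled walk.** Let $G$ be a finite group generated by involutions $\omega_T$, indexed by the $n$-element subsets $T$ of $[N]$. Put $G_a\triangleq\langle\omega_T:a\in T\rangle$.

Our hard distributions are indexed by $g\in G$, and a typical sample reveals only a coset $gG_a$. Any $n$ such samples fail to distinguish $g$ from $g\omega_T$ for some $T$. We must place the solutions of these two problems far apart while preserving Assumptions 2 and 3.

A *controlled walk* starts at a fixed $g_0\in G$ and receives independent uniform labels $a_1,a_2,\ldots\in[N]$. At time $t$ it moves to a point $g_t\in g_{t-1}G_{a_t}$, chosen as a function of $a_1,\dots,a_t$. It ends at a bounded stopping time $\tau\ge0$.

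**Proposition 3.3.** *For every $n\ge1$ and $M\ge1$, there are $N>n$, a group $G$ as above, a dimension $d$, and a map $y:G\to\mathbb R^d$ such that:*

*(i) $\|y(g)\|^2\le\exp_n\big(64M^2\,3^{(3n+1)2^n}\big)$ for all $g$;*

*(ii) $\|y(g)-y(g\omega_T)\|\ge M$ for all $g$ and $T$;*

*(iii) $\|\mathbb E\,y(g_\tau)-y(g_0)\|^2\le\mathbb E\tau$ for every controlled walk.*

The point $y(g)$ will be the solution of problem $g$. The components are built from convex conjugates of the value functions of the control problem. Property (iii) gives quadratic growth, and the dynamic programming inequality gives the variance bound.

**Outline of the construction.** Each logarithm comes from the estimate

$$\sum_{j=1}^J4^j\min\{1,t/4^j\}^2=\mathcal O(t),\qquad\text{uniformly in }J.$$

It allows all $J$ dyadic scales to contribute to the length of a move, while only about one scale contributes to the mean displacement after $t$ moves. Appendix C nests this mechanism $n$ times, using random signs to prevent the levels from interfering. The estimates are first proved on a tree and then transferred to a finite group.

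The transfer uses ideas from geometric group theory. Arzhantseva, Guentner & Špakula (2012) used edge-parity covers to embed finite quotients of free groups in Hilbert space. The tree-like behavior of cosets in a profinite completion underlies the theorem of Ribes & Zalesskii (1993); see also Auinger & Steinberg (2005). We prove the facts needed here directly.

## 4 Conclusion

Under bounded variance, replacing strongly convex components by quadratic growth of the objective costs an additive iterated logarithm in sample complexity. With minibatch reuse, isPPA is optimal among all estimators up to absolute constants.

Three points remain open. Our proof gives no explicit bound on the dimension of the hard instances. For fixed $n$, the two sides of (3.1) differ by a square root. Finally, the hard objectives need not be strongly convex, so the case of a strongly convex objective with merely convex components is not settled here.

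## References

- N. Agarwal, R. Anil, T. Koren, K. Talwar, C. Zhang. Stochastic optimization with laggard data pipelines. *NeurIPS*, 2020.
- N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. *STOC*, 2019.
- G. Arzhantseva, E. Guentner, J. Špakula. Coarse non-amenability and coarse embeddings. *Geom. Funct. Anal.* 22, 2012.
- H. Asi, J. C. Duchi. Stochastic (approximate) proximal point methods: convergence, optimality, and adaptivity. *SIAM J. Optim.* 29, 2019.
- K. Auinger, B. Steinberg. A constructive version of the Ribes–Zalesskii product theorem. *Math. Z.* 250, 2005.
- D. P. Bertsekas. Incremental proximal methods for large scale convex optimization. *Math. Program.* 129, 2011.
- T. Cesari, R. Colomboni. Optimal last-iterate learning rates for stochastic subgradient and proximal point methods with constant stepsizes. arXiv:2612.11644, 2026.
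- V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. *NeurIPS*, 2016.
- D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. *COLT*, 2019.
- H. Liu, J. Tong. Metric entropy-free sample complexity bounds for sample average approximation in convex stochastic programming. arXiv:2401.00664, 2024.
- A. Patrascu. New nonasymptotic convergence rates of stochastic proximal point algorithm for stochastic convex optimization. *Optimization* 70, 2021.
- L. Ribes, P. A. Zalesskii. On the profinite topology on a free group. *Bull. London Math. Soc.* 25, 1993.
- P. Richtárik, A. Sadiev, Y. Demidovich. A unified theory of stochastic proximal point methods without smoothness. arXiv:2405.15941, 2024.
- R. T. Rockafellar. Monotone operators and the proximal point algorithm. *SIAM J. Control Optim.* 14, 1976.
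- S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Stochastic convex optimization. *COLT*, 2009.
- K. K. T. Vaidyan, M. P. Friedlander, A. Alacaoglu. Convergence rate of the last iterate of stochastic proximal algorithms. arXiv:2602.05489, 2026.
- X.-T. Yuan, P. Li. Sharper analysis for minibatch stochastic proximal point methods: stability, smoothness, and deviation. *J. Mach. Learn. Res.* 24, 2023.
- S. Zhu, C. Bao, D. Sun, Y. Yuan. A tight convergence analysis of inexact stochastic proximal point algorithm for stochastic composite optimization problems. *ICLR*, 2025.

## A Proofs for the Results in Section 2

### A.1 Proof of Lemma 2.3

Let $\bar p$ be the projection of $p$ onto $\mathcal X^*$. Since $c(x-p)\in\partial\phi(p)$, Assumption 3 gives $\langle x-p,p-\bar p\rangle\ge\|p-\bar p\|^2$. Hence, for every $z\in\mathcal X^*$,

$$\langle x-z,p-\bar p\rangle\ge\langle x-\bar p,p-\bar p\rangle\ge2\|p-\bar p\|^2.$$

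This proves the first inequality. The second follows from the first and the triangle inequality. The third follows from firm nonexpansiveness of the proximal mapping. ∎

### A.2 Proof of Lemma 2.1

Condition on $x_k$, and consider the deterministic sequence $p_0=x_k$, $p_j=\operatorname{prox}_{\phi/c}(p_{j-1})$. Apply Assumption 2 to $v_j=c(p_{j-1}-p_j)\in\partial\phi(p_j)$, and average the selection over the minibatch. This gives a random vector $\zeta_j$ with

$$v_j+\zeta_j\in\partial\overline\varphi_k(p_j),\qquad \mathbb E\|\zeta_j\|^2\le\sigma^2/m_k.$$

Thus $p_j=\operatorname{prox}_{\overline\varphi_k/c}(p_{j-1}+\zeta_j/c)$, and nonexpansiveness yields

$$\|x_{k,j}-p_j\|\le\|x_{k,j-1}-p_{j-1}\|+\frac{\|\zeta_j\|}c+\frac\sigma{c\sqrt{m_k}}.$$

Sum over $j$ and apply Minkowski's inequality. The claim follows because $\operatorname{dist}(p_{\ell_k},\mathcal X^*)\le2^{-\ell_k}\operatorname{dist}(x_k,\mathcal X^*)$ by Lemma 2.3. ∎

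### A.3 Proof of Theorem 2.2

**Proof of assertion (i).** We have $d_1\le\theta$. For $k\ge1$, we also have $2^{-\ell_k}\lg_{k-1}\theta\le\frac12$ and $\lg_k\theta\ge1$. By induction,

$$d_{k+1}\le6+2(\lg_k\theta+2)\le12\lg_k\theta.$$

**Proof of assertion (ii).** After the first $\log^*\theta$ stages, the normalized error is at most $12$. After $j$ further stages it is at most $12\cdot2^{-j}$, because

$$\tfrac14\cdot12\cdot2^{-(j-1)}+4\cdot2^{-j}\le12\cdot2^{-j}.$$

Stop at the first $j$ with $12\cdot2^{-j}\le c\varepsilon/\sigma$. Then $2^j\le24\sigma/(c\varepsilon)$, so these stages use at most $\frac43\,4^j\le768\,\sigma^2/(c\varepsilon)^2$ samples. ∎

## B Proofs for the Results in Section 3

### B.1 Proof of Theorem 3.1

Apply Proposition 3.3 with $M=34nB$.

**Components.** For $g\in G$ and $v\in\mathbb R^d$, let

$$V_g(v)\triangleq\sup\ \mathbb E\big[\langle v,y(g_\tau)\rangle-\tau\big],$$

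where the supremum is over controlled walks from $g$. This function is convex. The choice $\tau=0$ and property (iii) give

$$\langle v,y(g)\rangle\le V_g(v)\le\langle v,y(g)\rangle+\tfrac14\|v\|^2. \tag{B.1}$$

Making one move and then following a nearly optimal walk shows that

$$\frac1N\sum_{a\in[N]}\max_{g'\in gG_a}V_{g'}(v)\le V_g(v)+1. \tag{B.2}$$

The sample space consists of the nonempty subsets $s$ of $G$. Define

$$f(x;s)\triangleq\max_v\Big\{\langle v,x\rangle-\max_{g'\in s}V_{g'}(v)-\tfrac12\|v\|^2\Big\},\qquad F_g\triangleq f(\cdot;\{g\}).$$

Each $f(\cdot;s)$ is the conjugate of a $1$-strongly convex function. It is therefore convex with $1$-Lipschitz gradient, and its gradient is the maximizing $v$. By (B.1),

$$\tfrac13\|x-y(g)\|^2\le F_g(x)\le\tfrac12\|x-y(g)\|^2,\qquad 0\le f(\cdot;s)\le F_g\quad\text{if }g\in s. \tag{B.3}$$

**Variance and growth.** Fix $x$ and put $v=\nabla F_g(x)$. Using this $v$ in the definition of $f(x;gG_a)$ and applying (B.2), we obtain

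$$\frac1N\sum_af(x;gG_a)\ge F_g(x)-1.$$

If $g\in s$ and $v_s=\nabla f(x;s)$, strong concavity gives

$$f(x;s)\le\langle v_s,x\rangle-V_g(v_s)-\tfrac12\|v_s\|^2\le F_g(x)-\tfrac12\|v_s-v\|^2.$$

Consequently,

$$\frac1N\sum_a\|\nabla f(x;gG_a)-\nabla F_g(x)\|^2\le2. \tag{B.4}$$

Let $P_g$ return $\{g\}$ with probability $1/(2n)$, and otherwise return $gG_a$ with $a$ uniform. By (B.4), the gradient variance is at most $2$ everywhere. By (B.3), every component in the support attains its minimum $0$ at $y(g)$, and

$$\phi(x)\ge\frac{F_g(x)}{2n}\ge\frac{\|x-y(g)\|^2}{6n}.$$

**Estimation error.** Draw $g$ uniformly from $G$. With probability at least $1/2$, independently of $g$, all $n$ samples come from the second branch and equal $gG_{a_1},\dots,gG_{a_n}$. Condition on this event, on the labels, and on the randomness of the estimator.

Choose an $n$-element set $T$ containing all the labels. The parameters $g$ and $g\omega_T$ produce the same samples and hence the same estimate. By property (ii), this estimate is at distance at least $M/2$ from one of the two solutions. Since $g\mapsto g\omega_T$ pairs the elements of $G$, the error is at least $M/2$ with overall probability at least $1/4$. The same then holds for some fixed $g$.

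**Scaling.** Put $\lambda=\sigma/(6\sqrt2\,nc)$, and replace $f(x;s)$ by $6nc\lambda^2f(x/\lambda;s)$. The growth constant becomes $c$, the variance bound becomes $\sigma^2$, and the smoothness constant becomes $6nc$. The error threshold becomes $\lambda M/2\ge2B\sigma/c$.

Finally, $64(34n)^23^{(3n+1)2^n}\le C_n$. By property (i), the rescaled solutions have norm at most $(\sigma/c)\exp_n(C_nB^2)\le R$. ∎

### B.2 Proof of Theorem 3.2

The upper bound is Theorem 2.2(ii).

For the first lower bound, use Le Cam's two-point method. Take $f(x;s)=c(x-s)^2$ on $\mathbb R$, with $s$ Gaussian of mean $\pm2\varepsilon$ and variance $\sigma^2/(4c^2)$. Both problems satisfy Assumptions 1–4. If $n\le\sigma^2/(64c^2\varepsilon^2)$, the two laws of the data have Kullback–Leibler divergence at most $1/2$, and hence total variation distance at most $1/2$. Since $(x-2\varepsilon)^2+(x+2\varepsilon)^2\ge8\varepsilon^2$, one of the two mean square errors is at least $2\varepsilon^2$.

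Now let $n=\mathfrak n(\varepsilon)\ge1$. Theorem 3.1 with $B=2$ forces

$$\theta<\exp_n(4C_n)\le\exp_{n+2}(2n+5).$$

Hence $\log^*\theta\le n+2+\log^*(2n+5)\le10n$. This gives the second lower bound and, together with the upper bound, the asymptotic statement. ∎

## C Proof of Proposition 3.3

Throughout this appendix, set

$$q\triangleq3^{-2^n}\le\tfrac19,\qquad L\triangleq8M^2q^{-3n-1},\qquad \delta\triangleq\frac{q^{-3n}}L=\frac q{8M^2}.$$

Section C.1 constructs a kernel on certain sequences of sets. Section C.2 associates such sequences with pairs of elements in a compact group. Section C.3 approximates the resulting kernel pointwise using finite quotients. Section C.4 makes the required inequalities uniform.

### C.1 A Kernel on Strings

A *string* is a finite, possibly empty, sequence $P=(A_1,\dots,A_\ell)$ of distinct nonempty sets, each of size at most $n$, such that

$$A_h\cap A_j\subseteq A_i\qquad\text{whenever }h<i<j. \tag{C.1}$$

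It is a *$k$-string* if all its sets have size at least $k$. Subsequences of $P$ and its reversal $\bar P$ are strings. Write $P_{(i,j]}=(A_{i+1},\dots,A_j)$.

A *level-$k$ coloring* $\chi$ assigns independent uniform colors in $\{-1,0,1\}$ to the $k$-element sets. A set $A$ with $k\le|A|\le n$ is:

- *open* if all its $k$-subsets have the same nonzero color;
- *blank* if all its $k$-subsets have color $0$.

Each event has probability at least $q$. Let $\chi(A)$ be the common color if $A$ is open, and $0$ otherwise. Let $P^\chi_{(i,j]}$ be the subsequence of open sets of $P_{(i,j]}$.

Put $\rho_{n+1}=1$. For $k=n,\dots,1$ and $u\in[0,\infty]$, define

$$J_k=\lceil L\rho_{k+1}^2\rceil,\qquad \kappa_k(u)=\frac1{J_k}\sum_{j=1}^{J_k}4^je^{-u/(2\cdot4^j)},\qquad \rho_k^2=\kappa_k(0),$$

$$\Lambda_k(u)=J_k^{-1/2}\big(2^je^{-u/(2\cdot4^j)}\big)_{j=1}^{J_k}\in\mathbb R^{J_k}.$$

For finite $u,u'\ge0$,

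$$\kappa_k(u+u')=\langle\Lambda_k(u),\Lambda_k(u')\rangle,\qquad |\kappa_k'(u)|\le\tfrac12,\qquad \|\Lambda_k(u)-\Lambda_k(u')\|\le\frac{2|\sqrt u-\sqrt{u'}|}{\sqrt{J_k}}. \tag{C.2}$$

To check the last inequality, differentiate with respect to $\sqrt u$. The squared norm of the derivative is $J_k^{-1}\sum_ju_je^{-u_j}$, where $u_j=u/4^j$. This is at most $J_k^{-1}\sum_j\min\{u_j,1/u_j\}\le8/(3J_k)$.

We now define $K_k$ on $(k-1)$-strings by downward recursion. The recursion maintains that $\big(K_k(P_{(i,j]})\big)_{0\le i\le j\le\ell}$, extended symmetrically, is a Gram matrix with diagonal $\rho_k^2$.

Let $K_{n+1}$ equal $1$ on the empty string and $0$ otherwise. For $k\le n$, a $k$-string $P$ and a level-$k$ coloring $\chi$, choose vectors $Y_0,\dots,Y_\ell$ with

$$\langle Y_i,Y_j\rangle=K_{k+1}\big(P^\chi_{(i,j]}\big).$$

In particular, $Y_i=Y_{i-1}$ unless $A_i$ is open. Define

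$$D_k(P)\triangleq\mathbb E_\chi\Big\|\sum_{i=1}^\ell\chi(A_i)(Y_i-Y_{i-1})\Big\|^2,\qquad K_k(P)\triangleq\kappa_k(D_k(P)). \tag{C.3}$$

If a $(k-1)$-string contains a set of size $k-1$, put $D_k=\infty$ and $K_k=0$.

For a $k$-string, $\sqrt{D_k(P_{(i,j]})}$ is the $L^2$ distance between the $i$th and $j$th partial sums in (C.3). Gaussian kernels are positive semidefinite, so $K_k$ has the required Gram property. Sets of size $k-1$ merely split the matrix into diagonal blocks. Both $D_k$ and $K_k$ are invariant under reversal.

**Lemma C.1.** *We have $8L\rho_1^2\le\exp_n(8L)$. If $P$ consists of one set of size $n$, then $2\rho_1^2-2K_1(P)\ge2q$.*

*Proof.* Since $\rho_k^2\le4^{J_k}$ and $J_k\le2L\rho_{k+1}^2$, we have $8L\rho_k^2\le2^{8L\rho_{k+1}^2}$. This proves the first claim.

Put $\Delta_k=2\rho_k^2-2K_k(P)$. Then $\Delta_{n+1}=2$ and $D_k(P)=2\cdot3^{-\binom nk}\Delta_{k+1}$. For $0\le u\le2$, we have $u/2\le2\kappa_k(0)-2\kappa_k(u)\le u$. Hence $3^{-\binom nk}\Delta_{k+1}\le\Delta_k\le2$ for all $k$, and the second claim follows. ∎

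The next two lemmas use two devices.

**Runs.** In a nonempty $k$-string, call $A_1$ the first *leader*. The next leader is the first later set that shares fewer than $k$ elements with the current leader. A *run* consists of a leader and the sets following it, up to but excluding the next leader. Let $j_m$ be the last index of run $m$, with $j_0=0$.

By (C.1), the sets in run $m$ contain a common $k$-set $U_m$, and distinct leaders have no $k$-subset in common. In particular, the leaders are blank independently. For any sequence $Z_i$ that changes only across open sets,

$$\sum_{j_{m-1}<i\le j_m}\chi(A_i)(Z_i-Z_{i-1})=\chi(U_m)(Z_{j_m}-Z_{j_{m-1}}). \tag{C.4}$$

**Flips.** The *flip at $i$* negates the colors of all $k$-subsets of $A_i,A_{i+1},\dots$. It leaves the zeros of $\chi$ in place. If $i$ is chosen as a function of these zeros, the flip is therefore a measure-preserving involution.

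If $A_i$ is blank, (C.1) shows that the flip changes no color within an earlier set. In that case it preserves which sets are open, and hence the Gram matrix of the $Y_j$. It keeps $\chi(A_j)$ for $j<i$ and negates it for $j\ge i$.

**Lemma C.2.** *Let $k\le n$. If every set of a $k$-string $P$ contains one of $t$ given $k$-sets, then $D_k(P)\le8\rho_{k+1}^2t/q$.*

*Proof.* There are at most $t$ leaders. Let $W_m$ be the contribution of run $m$ to the sum in (C.3). By (C.4), $\|W_m\|\le2\rho_{k+1}$.

Fix $m<m'$. If one of the leaders $m+1,\dots,m'$ is blank, the flip at the first such leader negates $\langle W_m,W_{m'}\rangle$. Therefore

$$|\mathbb E\langle W_m,W_{m'}\rangle|\le4\rho_{k+1}^2(1-q)^{m'-m}.$$

Summing over all pairs proves the lemma. ∎

Call a pair $(P,P')$ *$(t,t')$-separated* if:

- the concatenation $\bar P'P$ is a string;
- there are at most $t$ elements, none occurring in $P'$, such that every set of $P$ contains one of them;
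- the same holds with $P$ and $P'$ exchanged and with $t'$ in place of $t$.

This property passes to subsequences.

**Lemma C.3.** *If $(P,P')$ is $(t,t')$-separated, then*

$$\rho_1^2-K_1(P)-K_1(P')+K_1(\bar P'P)\le\delta\sqrt{tt'}.$$

*Proof.* Put $\beta=32/(qL)$, $\delta_n=0$ and $\delta_k=8q^{-2}(\delta_{k+1}+\beta)$. We first show, by downward induction on $k$, that separated $k$-strings satisfy

$$|I_k|\le\delta_k\sqrt{tt'},\qquad I_k\triangleq\tfrac12\big(D_k(P)+D_k(P')-D_k(\bar P'P)\big). \tag{C.5}$$

Index the vectors for $\bar P'P$ outward from the junction, as $Y_i$ along $P$ and $Y'_i$ along $P'$, with $Y_0=Y_0'$. Then

$$I_k=\mathbb E\Big\langle\sum_i\chi(A_i)(Y_i-Y_{i-1}),\ \sum_i\chi(A_i')(Y_i'-Y_{i-1}')\Big\rangle.$$

For $k=n$, the signs of the open sets are independent and symmetric given which sets are open. Hence $I_n=0$. Now let $k<n$.

*Step 1: truncation.* Let $\nu$ be the number of runs of $P$ before its first blank leader, or the total number of runs if there is no blank leader. Define $\nu'$ in the same way for $P'$. Flipping outward at these leaders shows that all later runs can be deleted from the two sums without changing $I_k$. Moreover, $\mathbb P(\nu\ge m)\le(1-q)^m$, and likewise for $\nu'$. By Cauchy–Schwarz,

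$$\mathbb E[\nu\nu']\le2q^{-2}. \tag{C.6}$$

*Step 2: factorization.* Put $Z_i=\Lambda_{k+1}\big(D_{k+1}(P^\chi_{(0,i]})\big)$, and define $Z'_i$ similarly. By (C.2) and the induction hypothesis,

$$|\langle Y_i,Y'_{i'}\rangle-\langle Z_i,Z'_{i'}\rangle|\le\delta_{k+1}\sqrt{tt'}.$$

If either open subsequence contains a set of size $k$, this holds because both inner products vanish. Define

$$X=\sum_{i\le j_\nu}\chi(A_i)(Z_i-Z_{i-1}),$$

and define $X'$ similarly. Equations (C.4) and (C.6) give

$$|I_k-\mathbb E\langle X,X'\rangle|\le8q^{-2}\delta_{k+1}\sqrt{tt'}. \tag{C.7}$$

*Step 3: cancellation.* Let $h$ be the last index such that $A_h$ shares a $k$-subset with some set of $P'$, with $h=0$ if there is none. By (C.1), this $k$-subset lies in each of $A_1,\dots,A_h$. Each of these sets also contains one of the $t$ elements that do not occur in $P'$.

Lemma C.2 at level $k+1$ therefore bounds $D_{k+1}$ by $8\rho_{k+2}^2t/q$ on every subsequence of $P_{(0,h]}$. Define

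$$\tilde Z_i=\begin{cases}\Lambda_{k+1}(0),&i\le h,\\ \Lambda_{k+1}\big(D_{k+1}(P^\chi_{(h,i]})\big),&i>h.\end{cases}$$

The triangle inequality for $\sqrt{D_{k+1}}$, together with (C.2) and $J_{k+1}\ge L\rho_{k+2}^2$, gives $\|Z_i-\tilde Z_i\|\le\sqrt{\beta t}$. When $D_{k+1}$ is infinite, both vectors are zero.

Define $\tilde X$ like $X$, with $\tilde Z$ in place of $Z$, and define $\tilde X'$ symmetrically. By (C.4),

$$\|X-\tilde X\|\le2\nu\sqrt{\beta t},\qquad\|X'-\tilde X'\|\le2\nu'\sqrt{\beta t'}.$$

The flip of $P$ at the fixed index $h+1$ preserves $\nu$ and every $\tilde Z_i$, and it changes no color within a set of $P'$. It therefore negates $\tilde X$ and fixes $X'$ and $\tilde X'$. Using also the symmetric flip of $P'$, we obtain

$$\mathbb E\langle\tilde X,X'\rangle=\mathbb E\langle X,\tilde X'\rangle=\mathbb E\langle\tilde X,\tilde X'\rangle=0.$$

Hence

$$|\mathbb E\langle X,X'\rangle|=|\mathbb E\langle X-\tilde X,X'-\tilde X'\rangle|\le8q^{-2}\beta\sqrt{tt'}.$$

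Together with (C.7), this proves (C.5).

*Step 4: the outer level.* By (C.2), (C.5) and Lemma C.2 at level $1$, the expression in the lemma is at most

$$\big\langle\Lambda_1(D_1(P))-\Lambda_1(0),\ \Lambda_1(D_1(P'))-\Lambda_1(0)\big\rangle+\delta_1\sqrt{tt'}\le(\beta+\delta_1)\sqrt{tt'}.$$

Since $q\le1/9$, we have $\delta_k+\beta\le q^{-3}(\delta_{k+1}+\beta)$ and $\beta\le q^{-3}/L$. Thus $\delta_1+\beta\le\delta$. ∎

### C.2 A Forest of Cosets

Fix an integer $N>n$ with $N\ge8n\rho_1^2/\delta$. Let $\Gamma$ be the group with generators $\omega_T$, for $T\subseteq[N]$ with $|T|=n$, and only the relations $\omega_T^2=1$.

Choose finite quotients $Q_1\leftarrow Q_2\leftarrow\cdots$ such that $Q_1$ is the abelianization and every homomorphism from $\Gamma$ to a finite group factors through some $Q_i$. Their inverse limit $\widehat\Gamma$, the profinite completion, is a compact metrizable group. Actions of $\Gamma$ on finite sets and endomorphisms of $\Gamma$ extend continuously to $\widehat\Gamma$. For group elements and subsets of $\widehat\Gamma$, a bar denotes the image in $Q_i$.

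For $U\subseteq[N]$, let $H_U$ be the closed subgroup generated by the $\omega_T$ with $T\supseteq U$. It is trivial when $|U|>n$. We have

$$H_U\cap H_{U'}=H_{U\cup U'}. \tag{C.8}$$

Indeed, the endomorphism that fixes the generators with $T\supseteq U$ and kills the others fixes $H_U$ pointwise and maps $H_{U'}$ into $H_{U\cup U'}$.

A *cell* of type $U$ and order $|U|$ is a coset $gH_U$ with $1\le|U|\le n$. Since $N>n$, its image in $Q_1$ determines its type. A *vertex* is a cell of order one. A cell $C=gH_U$ lies in exactly the vertices

$$A(C)\triangleq\{gH_a:a\in U\},$$

and it equals their intersection.

Let $\mathcal E_i$ be the set of edges $\{g,g\bar\omega_T\}$ of the Cayley graph of $Q_i$. Let $\omega_T$ act on $Q_i\times\mathbb F_2^{\mathcal E_i}$ by moving along the corresponding edge and toggling its coordinate. For $g,g'\in\widehat\Gamma$, define an edge set $z_i(g,g')$ by

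$$(\bar g,0)\cdot g^{-1}g'=(\bar g',z_i(g,g')).$$

Approximating $g^{-1}g'$ by words in the generators gives three properties:

- $z_i(g,g'')=z_i(g,g')+z_i(g',g'')$ modulo $2$.
- If $\bar g\ne\bar g'$, these are the only points of odd degree in $z_i(g,g')$. Hence this edge set contains a path between them.
- If $g,g'$ lie in a cell $C$ of type $U$, every edge of $z_i(g,g')$ has both endpoints in $\bar C$ and a label $T\supseteq U$.

A *chain* is a finite sequence of sets in which consecutive sets intersect. It joins any point of its first set to any point of its last set.

**Lemma C.4.** *If distinct points $g,g'$ of a cell $C$ are joined by a chain of cells $C_1,\dots,C_m$, then they are joined by a chain whose members are among the sets $C\cap C_j$.*

*Proof.* For large $i$, $z_i(g,g')$ contains a path from $\bar g$ to $\bar g'$. Each edge of this path lies in $\bar C$ and, by additivity, in some $\bar C_j$. So the two images are joined by a chain of sets $\bar C\cap\bar C_j$, in which we may assume that no index repeats.

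One sequence of indices works for infinitely many $i$. By compactness, finitely many closed sets whose images have a common point for infinitely many $i$ have a common point themselves. The same sequence therefore works in $\widehat\Gamma$. ∎

Write $g\sim_kg'$ if $g=g'$ or the two points are joined by a chain of cells of order at least $k$. Define a bipartite graph $\mathcal T$ on the points and the cells as follows. For each cell $C$ of order $k$ and each $\sim_{k+1}$-class meeting $C$, choose one point of their intersection and connect it to $C$.

**Lemma C.5.** *The graph $\mathcal T$ is a forest. Any two points of a cell $C$ are joined in $\mathcal T$ by a path all of whose cells are contained in $C$.*

*Proof.* Suppose there is a cycle, and let $C$ be a cell of least order $k$ on it. Its two neighbors are joined by a chain of other cells of order at least $k$. By (C.8), each of these meets $C$ in a cell of larger order, a single point, or the empty set. Lemma C.4 puts the two neighbors in the same $\sim_{k+1}$-class, contrary to the construction.

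We prove the second assertion for $g\sim_kg'$ by downward induction on $k$, simultaneously for all $C$. For $k=n+1$ the points coincide. For $k\le n$, Lemma C.4 reduces the claim to two points of a cell $C'\subseteq C$ of order at least $k$.

If the order of $C'$ exceeds $k$, the induction hypothesis applies directly. Otherwise, it joins each point within $C'$ to the chosen representative of its $\sim_{k+1}$-class. Both representatives are adjacent to $C'$. ∎

For $g\sim_1g'$, let $g=g_0,C_1,g_1,\dots,C_\ell,g_\ell=g'$ be the unique path in $\mathcal T$, and set

$$P(g,g')\triangleq(A(C_1),\dots,A(C_\ell)).$$

This is a string. Indeed, if a vertex contains $C_h$ and $C_j$, Lemma C.5 shows that it contains every cell between them.

Identify the image of a vertex $gH_a$ with the pair $(a,\bar g\bar H_a)$. To an edge $e=\{g,g\bar\omega_T\}\in\mathcal E_i$, attach the $n$-element set

$$A(e)\triangleq\{(a,g\bar H_a):a\in T\}.$$

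For large $i$, the vertices occurring in a fixed string have distinct images, and we identify them with these images.

**Lemma C.6.** *Let $g,g'$ be distinct neighbors in $\mathcal T$ of a cell $C$ of order $k<n$. For every $b$ and all sufficiently large $i$, there are $b$ edges $e\in z_i(g,g')$ whose sets $A(e)\setminus A(C)$ are pairwise disjoint.*

*Proof.* Let $U$ be the type of $C$. Suppose the claim fails for infinitely many $i$. For each such $i$, a maximal disjoint family supplies at most $nb$ vertices, with labels outside $U$, that meet every $A(e)$ for $e\in z_i(g,g')$.

It follows that $\bar g$ and $\bar g'$ are joined by a chain of at most $nb$ sets of the form $\bar C\cap h\bar H_a$, with $a\notin U$. Lift points of the consecutive intersections to $C$. Pass to a subsequence along which the length and labels are constant and the lifts converge.

The limits form a sequence in $C$ from $g$ to $g'$ whose consecutive quotients lie in groups $H_U\cap H_a=H_{U\cup\{a\}}$. Thus $g\sim_{k+1}g'$, a contradiction. ∎

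### C.3 Finite Models

**Lemma C.7.** *For each $i\ge1$ and $\eta\in(0,1)$, there is a map $y_{i,\eta}$ from $\widehat\Gamma$ to a Euclidean sphere of radius $\rho_1$, centered at the origin, that factors through a finite quotient. These maps can be chosen so that, for every pair $g\sim_1g'$,*

$$\lim_{\eta\to0}\limsup_{i\to\infty}\big|\langle y_{i,\eta}(g),y_{i,\eta}(g')\rangle-K_1(P(g,g'))\big|=0.$$

*Proof.* **Construction.** Fix $i$ and $\eta$. For $k=n+1,\dots,1$, we construct a finite state set $\Xi_k$, an involution $\xi\mapsto\xi e$ for each $e\in\mathcal E_i$, and output vectors $O_k(\xi)$ of norm $\rho_k$.

Let $\Xi_{n+1}=\mathbb F_2^{\mathcal E_i}$. Each edge toggles its coordinate, and the outputs are orthonormal.

For $k\le n$, a state consists of an edge set $z\in\mathbb F_2^{\mathcal E_i}$ and, for every level-$k$ coloring $\chi$ on the vertex images, a pair

$$(\xi_\chi,\mu_\chi)\in\Xi_{k+1}\times(\mathbb Z/p\mathbb Z)^{\Xi_{k+1}}.$$

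The modulus $p$ is chosen below. An edge $e$ toggles its coordinate in $z$. For each $\chi$ under which $A(e)$ is open, it also performs the update

$$(\xi_\chi,\mu_\chi)\longmapsto\big(\xi_\chi e,\ \mu_\chi+\chi(A(e))(\mathbf 1_{\xi_\chi e}-\mathbf 1_{\xi_\chi})\big).$$

Applying the same edge twice restores the state.

We specify the outputs through two positive semidefinite kernels. For the first, mark the $k$-sets of vertex images independently with probability $\eta$. Let $\psi(z)$ be the probability that no edge $e\in z$ has all $k$-subsets of $A(e)$ marked. Then $\psi(z-z')$ is positive semidefinite, because it is the probability that $z$ and $z'$ agree on a random set of edges.

For the second, consider the quadratic form on integer arrays

$$\mathcal Q(\mu)=\mathbb E_\chi\Big\|\sum_{\xi}\mu_\chi(\xi)\,O_{k+1}(\xi)\Big\|^2.$$

We can write $\kappa_k(\mathcal Q(\mu))=\rho_k^2\,\mathbb E\cos\langle\zeta,\mu\rangle$, where the law of $\zeta$ is a finite mixture of centered Gaussians. Round the coordinates of $\zeta$ to multiples of $2\pi/p$. This gives a function $\tilde\kappa$ modulo $p$ such that $\tilde\kappa(\mu-\mu')$ is positive semidefinite and $\tilde\kappa(0)=\rho_k^2$. Choose $p$ so large that

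$$|\tilde\kappa(\mu)-\kappa_k(\mathcal Q(\mu))|\le1/i\qquad\text{whenever }\|\mu\|_\infty\le i. \tag{C.9}$$

Let $O_k$ have Gram kernel $\psi(z-z')\,\tilde\kappa(\mu-\mu')$.

Finally, $\Gamma$ acts on $Q_i\times\Xi_1$ by $(g,\xi)\omega_T=(g\bar\omega_T,\xi e)$, where $e=\{g,g\bar\omega_T\}$. Fix $\xi_0\in\Xi_1$, and put $y_{i,\eta}(g)=O_1(\xi)$ when $(1,\xi_0)g=(\bar g,\xi)$.

**Approximation.** Let $P=(A_1,\dots,A_\ell)$ be a string of sets of vertex images. Say that an edge sequence $w=w_1\cdots w_\ell$ *realizes $P$ with width $b$* if, for every $j$:

- every edge $e$ of the block $w_j$ satisfies $A(e)\supseteq A_j$;
- if $|A_j|=n$, then $w_j$ is a single edge;
- if $|A_j|<n$, then at least $b$ edges, called *petals*, occur an odd number of times in $w_j$ and have pairwise disjoint sets $A(e)\setminus A_j$.

Fix a bound $\ell$ on the length of the strings. Let $E_k(\eta,b)$ be the supremum of

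$$|\langle O_k(\xi),O_k(\xi w)\rangle-K_k(P)|$$

over all $i\ge b$, all states $\xi$, all $(k-1)$-strings $P$ of length at most $\ell$, and all realizations $w$ of width $b$. We claim that

$$\lim_{\eta\to0}\limsup_{b\to\infty}E_k(\eta,b)=0. \tag{C.10}$$

For $k=n+1$, the blocks are distinct single edges, so $E_{n+1}=0$. Now let $k\le n$, and let $z$ be the sum of the edges of $w$ modulo $2$.

*Case 1: some $A_j$ has size $k-1$.* Every other set of $P$ has an element outside $A_j$. Its block therefore contains at most one petal of $w_j$. Hence at least $b-\ell$ petals belong to $z$. No two of them share a $k$-subset, so

$$\psi(z)\le(1-\eta^{2^n})^{b-\ell}.$$

As $b\to\infty$, the inner product tends uniformly to $0=K_k(P)$.

*Case 2: $P$ is a $k$-string.* Choosing one $k$-subset of each $A_j$ shows that $\psi(z)\ge1-\ell\eta$.

Fix $\chi$, and let $\xi_{\chi,j}$ be the inner state after $j$ blocks. If $A_j$ is not open, no edge of $w_j$ is open. If it is open, all open edges of $w_j$ have color $\chi(A_j)$. Thus the total increment of $\mu_\chi$ telescopes to

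$$\sum_j\chi(A_j)\big(\mathbf 1_{\xi_{\chi,j}}-\mathbf 1_{\xi_{\chi,j-1}}\big).$$

Its entries are at most $\ell$ in absolute value.

Given that $A_j$ is open and given its color, its petals are open independently, each with probability at least $q$. So, outside an event whose probability tends to zero uniformly as $b\to\infty$, the open edges of $w$ realize the open subsequence of $P$ with width $\lfloor\sqrt b\rfloor$.

Outside this event, the Gram matrix of the vectors $O_{k+1}(\xi_{\chi,j})$ differs entrywise from that of the $Y_j$ in (C.3) by at most $E_{k+1}(\eta,\lfloor\sqrt b\rfloor)$. Hence $\mathcal Q$ of the increment differs from $D_k(P)$ by at most

$$4\ell^2E_{k+1}(\eta,\lfloor\sqrt b\rfloor)+o(1)\qquad(b\to\infty).$$

Now (C.2), (C.9) and the bound on $\psi$ prove (C.10).

**Application to a pair of points.** Let $g=g_0,C_1,\dots,C_\ell,g_\ell=g'$ be the path in $\mathcal T$, and let $U_j$ be the type of $C_j$. By density, $g_{j-1}^{-1}g_j$ acts on $Q_i\times\Xi_1$ like some word in the generators $\omega_T$ with $T\supseteq U_j$. If $|U_j|=n$, take this word to be the single generator.

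Reading the word from $\bar g_{j-1}$ gives a block $w_j$ whose sum modulo $2$ is $z_i(g_{j-1},g_j)$. By Lemma C.6, these blocks realize $P(g,g')$ with a width that tends to infinity with $i$. Apply (C.10) with $k=1$. ∎

### C.4 From Pointwise to Uniform Bounds

Fix an integer $t_0\ge4\rho_1^2/\delta$. Consider controlled walks in $\widehat\Gamma$, with moves $g_t\in g_{t-1}H_{a_t}$ and $\tau\le t_0$. Such a walk is specified by a starting point, finitely many elements of the compact groups $H_a$, and one of finitely many stopping rules. These walks therefore form a compact metrizable space $\mathcal W$.

**Lemma C.8.** *For every fixed walk in $\mathcal W$,*

$$\limsup_{\eta\to0}\limsup_{i\to\infty}\|\mathbb E\,y_{i,\eta}(g_\tau)-y_{i,\eta}(g_0)\|^2\le2\delta\,\mathbb E\tau.$$

*Proof.* Let primes denote an independent copy of the walk. Put $P=P(g_0,g_\tau)$ and $P'=P(g_0,g'_{\tau'})$. There are finitely many outcomes, so Lemma C.7 identifies the limit with $\mathbb E\,\Pi$, where

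$$\Pi=\rho_1^2-K_1(P)-K_1(P')+K_1\big(P(g'_{\tau'},g_\tau)\big).$$

We always have $\Pi\le4\rho_1^2$, and $\Pi=0$ if either string is empty.

Otherwise, let $U$ and $U'$ be the types of the first cells on the two paths. Call the outcome *bad* if $a_t\in U'$ for some $t\le\tau$, or $a'_t\in U$ for some $t\le\tau'$. Since $a_t$ is independent of the pair $(U',\mathbf 1_{\{\tau\ge t\}})$, a bad outcome has probability at most $2n\,\mathbb E\tau/N$.

Consider an outcome that is not bad. By Lemma C.5, every cell on the first path lies in one of the vertices $g_{t-1}H_{a_t}$ with $t\le\tau$. In particular $U\ne U'$, so the two paths leave $g_0$ through different cells. As $\mathcal T$ is a forest, $P(g'_{\tau'},g_\tau)=\bar P'P$.

If one of the vertices $g_{t-1}H_{a_t}$ occurred in both strings, (C.1) would put it in the first set of $P'$. This would give $a_t\in U'$. The same argument applies to the other walk. Thus the pair is $(\tau,\tau')$-separated, and Lemma C.3 gives $\Pi\le\delta\sqrt{\tau\tau'}$. Therefore

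$$\mathbb E\,\Pi\le\delta\,(\mathbb E\sqrt\tau)^2+\frac{8n\rho_1^2}N\,\mathbb E\tau\le2\delta\,\mathbb E\tau.\qquad∎$$

We obtain uniform bounds by the separation argument behind Mazur's lemma. Let $\mathcal Y$ be the set of finite orthogonal sums

$$\bigoplus_j\sqrt{\lambda_j}\,y_{i_j,\eta_j},\qquad\lambda_j\ge0,\quad\sum_j\lambda_j=1.$$

Each such map has norm $\rho_1$ everywhere and factors through a finite quotient.

Let $\mathcal Z$ be the disjoint union of $\mathcal W$ and the compact set of pairs $(g,T)$. For $y\in\mathcal Y$, define a continuous function on $\mathcal Z$ by

$$u_y=\begin{cases}\|\mathbb E\,y(g_\tau)-y(g_0)\|^2-2\delta\,\mathbb E\tau&\text{at a walk},\\[2pt] 2q-\|y(g)-y(g\omega_T)\|^2&\text{at a pair }(g,T).\end{cases}$$

These functions are uniformly bounded and form a convex set. The string $P(g,g\omega_T)$ consists of one set of size $n$. Hence Lemmas C.1, C.7 and C.8 give

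$$\limsup_{\eta\to0}\limsup_{i\to\infty}u_{y_{i,\eta}}\le0\qquad\text{pointwise on }\mathcal Z. \tag{C.11}$$

We claim that $\max u_y<\delta$ for some $y\in\mathcal Y$. Otherwise, the Hahn–Banach theorem separates $\{u_y:y\in\mathcal Y\}$ from the open convex set $\{u\in C(\mathcal Z):\max u<\delta\}$. The separating functional is nonnegative. After normalization it is a probability measure $\pi$ with

$$\int u_y\,d\pi\ge\delta\qquad\text{for all }y\in\mathcal Y.$$

This contradicts (C.11) by the reverse Fatou lemma, applied first in $i$ and then along a sequence $\eta\to0$.

Fix such a $y$, and regard it as a map on a finite quotient $G$ through which it factors. Since $\delta\le q$,

$$\|y(g)-y(g\omega_T)\|^2\ge q.$$

Controlled walks in $G$ lift to $\widehat\Gamma$, and a stopping time is either identically zero or always at least one. Thus every walk with $\tau\le t_0$ satisfies

$$\|\mathbb E\,y(g_\tau)-y(g_0)\|^2\le3\delta\,\mathbb E\tau.$$

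For an arbitrary bounded stopping time, replacing $\tau$ by $\min\{\tau,t_0\}$ changes $\mathbb E\,y(g_\tau)$ by at most

$$2\rho_1\,\mathbb P(\tau>t_0)\le2\rho_1\sqrt{\mathbb E\tau/t_0}\le\sqrt{\delta\,\mathbb E\tau}.$$

Since $(\sqrt3+1)^2\le8$, every controlled walk satisfies $\|\mathbb E\,y(g_\tau)-y(g_0)\|^2\le8\delta\,\mathbb E\tau$.

Finally, replace $y$ by $y/\sqrt{8\delta}$. This gives assertion (iii). Assertion (ii) holds because $q/(8\delta)=M^2$. By Lemma C.1, the squared norm of the rescaled map is

$$\frac{\rho_1^2}{8\delta}\le8L\rho_1^2\le\exp_n(8L)=\exp_n\big(64M^2\,3^{(3n+1)2^n}\big),$$

which is assertion (i). ∎
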